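# Telling Jumps from Drift: Minimax Detection of Weak Vertex Anomalies in Time Series of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many vertex anomalies are needed for detection in a time series of random dot product graphs whose normal vertices also move. A normal latent position travels at most $\tau u^\beta$ in $u$ steps. An anomaly is a jump of size about $\delta$, at an unknown vertex and an unknown time. We treat the weak regime, where the signal-to-noise ratio of one jump is polynomially small. For $T$ graphs with $n$ vertices and sparsity $\rho$, the minimax number of anomalies is, up to constants,

$$
\min_{q,\,s}\ \Big\{\frac{nT}{s}\Big(\frac{\tau s^{\beta}}{\delta}\Big)^{q}+\sqrt{\frac{nT}{s}}\,\big(n\rho\delta^2 s\big)^{-q/2}\Big\},
$$

over even integers $q>1/\beta$ and time spans $s\ge1$. A logarithmic gap can remain when this is near the largest possible number of anomalies. A polynomial-time test attains the rate, which has infinitely many phases. We assume fixed dimension, well-conditioned positions and independent edges. Jumps must be small, separated in time at each vertex, and confined to a small fraction of the vertices at once. The series must be long enough for drift to reach size $\delta$, and a typical vertex must collect a large constant number of edges in that time. The individual graphs may have bounded degree.

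## 1 Introduction

Let $\mathcal G^{(1)},\dots,\mathcal G^{(T)}$ be graphs on a common vertex set $[n]$, where each vertex has a latent position that evolves in time. Some movement is normal: in an email network, everyone's contacts shift a little each month. Chen et al. (2020) therefore call a vertex anomalous when it moves by more than a tolerance $\tau$ in one step, and they search for such vertices by jointly embedding the graphs in a time span $s$. Their theory concerns the graph-level test at $\tau=0$. They study the span empirically and leave open which vertex anomalies can be detected. We take up that question with $\tau>0$. How many jumps, at unknown vertices and unrelated times, must occur before a test can tell them from drift?

Existing network theory mostly keeps normal behavior fixed. This is so for two-sample tests of latent positions or subspaces (Tang et al., 2017; Brahma et al., 2026), and for change point methods, which take the edge probabilities or the latent distribution to be piecewise constant (Wang et al., 2021; Padilla et al., 2022). Gangrade et al. (2018) show that, in a sparse two-block model with enough signal, about $\sqrt n$ changed memberships are needed for detection. The closest vertex-level theory is that of Zhu (2026). It allows autoregressive edges, and identifies vertices whose displacement from a stationary baseline exceeds the row-wise embedding error.

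Outside networks, minimax rates are known for sparse, aligned changes in otherwise constant means (Chan and Walther, 2015; Liu et al., 2021). Scan statistics can locate individually visible jumps in smooth trends (Wu and Zhou, 2019; see arXiv:2410.23706 for many series). Tolerant testing treats imprecise null hypotheses without a time axis (Canonne et al., 2022; Kania et al., 2025). We know of no minimax rate for unaligned jumps that are individually invisible and hidden in drift, even under Gaussian noise.

Under the assumptions summarized in the abstract, Theorem 1 gives this rate for graphs. It identifies an optimal time span and shows that the order $q$ of the statistic must be tuned along with it. The optimal order grows without bound as single jumps approach visibility, producing an infinite sequence of phase transitions.

Two of our tools have classical origins. Powers and products of increments are standard in jump tests for semimartingales (Barndorff-Nielsen and Shephard, 2006; Aït-Sahalia and Jacod, 2009). Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011). The new ingredients are a multiscale construction that imitates the moments of a randomly timed jump by drifting paths, and an inequality that makes moment matching sharp in a graph, where edges couple the vertices.

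Section 2 defines the model, and Section 3 gives the hypotheses and the test. Section 4 states the results, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2 Setup

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix. Moment tensors always carry the Euclidean norm. Fix a dimension $d$ and a constant $0<\gamma\le 1/(50d)$.

**Definition 1** (*Time series of random dot product graphs*). Let $X_i^{(t)}\in\mathbb R^d$, for $i\in[n]$ and $t\in[T]$, be deterministic vectors with

$$
\|X_i^{(t)}\|\le1,\qquad \langle X_i^{(t)},X_j^{(t)}\rangle\ge0,\qquad \mathbf\Sigma^{(t)}:=\frac1n\sum_i X_i^{(t)}X_i^{(t)\top}\succeq\gamma\mathbf I .
$$

For $\rho\in(0,1]$, the symmetric hollow matrices $\mathbf A^{(t)}$ have independent Bernoulli entries $A^{(t)}_{ij}$, $i<j$, $t\in[T]$, with means $P^{(t)}_{ij}=\rho\langle X_i^{(t)},X_j^{(t)}\rangle$.

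### 2.2 Latent Position Models for Time Series of Graphs

Fix $\beta\in(0,1]$. For a tolerance $\tau>0$ and a jump size $\delta>\tau$, define

$$
M=(\delta/\tau)^{1/\beta},\qquad \lambda=n\rho\delta^2,\qquad \Lambda=\lambda M,\qquad N=nT/M .
$$

Normal drift needs $M$ steps to cover the distance $\delta$. A jump has signal-to-noise ratio of order $\lambda$ in one graph, and $\Lambda$ in $M$ graphs. The number $N$ counts pairs of a vertex and a period of length $M$.

**Definition 2** (*Anomaly set*). Let $\varepsilon_0>0$. A set $\mathcal C$ of pairs $(i,\sigma)$ is an anomaly set for the latent positions if the following hold.

1. For $t<t'$, we have $\|X_i^{(t')}-X_i^{(t)}\|\le\tau(t'-t)^\beta$, unless $(i,\sigma)\in\mathcal C$ for some $t\le\sigma<t'$.
2. Each $(i,\sigma)\in\mathcal C$ has $M\le\sigma\le T-M$ and $\delta\le\|X_i^{(\sigma+1)}-X_i^{(\sigma)}\|\le2\delta$.
3. Two anomalies of one vertex are more than $M$ steps apart, and every time interval of length $M$ contains at most $\varepsilon_0n$ anomalies.

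The third condition excludes a jump that is undone at once, as well as a simultaneous rotation of all positions. It implies $|\mathcal C|\le N$. The directions of the jumps are arbitrary.

**Remark 1** (Identifiability). Positions are determined only up to an orthogonal map at each time, and we ask that Definition 2 hold for some choice of these maps. Chen et al. (2020) instead align consecutive position matrices by the Procrustes map $\mathbf W^*$. For $\beta=1$, their null hypothesis at all vertices and times implies that $\mathcal C=\emptyset$ is an anomaly set. Conversely, $\mathcal C=\emptyset$ gives $\|\mathbf X^{(t)}(\mathbf W^*-\mathbf I)\|_F\le2\tau\sqrt n$, and hence their null with tolerance $(1+2/\sqrt\gamma)\tau$.

## 3 Methodology

We test

$$
H_0:\ \mathcal C=\emptyset\qquad\text{versus}\qquad H_A(k):\ |\mathcal C|\ge k .
$$

The *risk* of a test is its largest type I error plus its largest type II error. The latent positions and $\mathcal C$ are unknown, while $d,\rho,\tau,\beta,\delta$ are given.

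The test embeds a set of reference vertices. It then estimates the displacement of every other vertex $q$ times, from disjoint groups of references, in the manner of an out-of-sample embedding (Levin et al., 2021). Each estimate is dominated by noise. Since the estimates are conditionally independent, their product has no noise bias.

For an order $q$ and a span $s$, put

$$
B(q,s)=\frac{nT}{s}\Big(\frac{\tau s^\beta}{\delta}\Big)^q=N\Big(\frac sM\Big)^{q\beta-1},\qquad V(q,s)=\sqrt{\frac{nT}{s}}\,(\lambda s)^{-q/2}.
$$

These will bound the contributions of drift and of noise.

**Algorithm 1** (Two-step anomaly detection with products of embeddings).

*Input:* the graphs, an even order $q$, an integer span $s$, a level $\alpha$ and a large constant $D$.

Split $[n]$ at random into two halves. Run the following steps twice, with each half serving once as the test set $\mathcal I$. From the other half, draw disjoint random groups $G_1,\dots,G_q$ of size $g=\lfloor n/(2q)\rfloor$, with union $R$. The *grid* consists of the times $t=s,2s,\dots$ with $t+s\le T$.

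1. For each grid time $t$, compute vectors $U_v^{(t)}$, $v\in R$. If $d=1$, set them equal to $1$. Otherwise:
   - Take $\lceil M\rceil$ consecutive graphs including $\mathcal G^{(t)}$. Keep each of their edges inside $R$ independently with probability $D/(|R|\rho\lceil M\rceil)$, and form the union graph $\mathbf Z$.
   - Delete the edges at vertices of degree above $2D$, obtaining $\mathbf Z'$.
   - Compute the adjacency spectral embedding of $(|R|/D)\mathbf Z'$ from the positive parts of its $d$ largest eigenvalues. Project each row onto the unit ball.
2. For $i\in\mathcal I$, $a\in[q]$ and each grid time $t$, compute

$$
Y_{i,a}^{(t)}=\frac1{\delta\rho gs}\sum_{u=1}^s\sum_{v\in G_a}\big(A_{iv}^{(t+u)}-A_{iv}^{(t+1-u)}\big)U_v^{(t)},\qquad
S_i^{(t)}=\prod_{a=1}^{q/2}\big\langle Y^{(t)}_{i,2a-1},Y^{(t)}_{i,2a}\big\rangle .
$$

*Output:* reject $H_0$ if, in either run,

$$
S:=\sum_{i,t}S_i^{(t)}>4^qB(q,s)+4(64+8q)^{q/2}\,V(q,s)/\sqrt\alpha .
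$$

For $q=2$, the statistic $S$ is a debiased sum of squared distances between embeddings. Larger $q$ gives more weight to the largest displacements.

## 4 Theory

Define

$$
K=\inf\{B(q,s)+V(q,s):\ q\text{ even},\ q\beta>1,\ s\in[1,\infty)\}.
$$

**Theorem 1.** *Fix $d,\gamma,\beta$, an exponent $b>0$ and $\alpha\in(0,1/2)$. There are positive constants $\delta_0,\varepsilon_0,D,c_0,C_0$, depending only on these, with the following property. Suppose that*

$$
n\ge C_0,\qquad \delta\le\delta_0,\qquad M\ge2,\qquad 6\cdot4^{1/\beta}M\le T\le e^{\sqrt n},\qquad \Lambda\le N^{-b}.
$$

*(a) If $k\le c_0\min\{K,N/\log M\}$, every test of $H_0$ against $H_A(k)$ has risk at least $1-\alpha$. For $\beta>1/2$, the factor $\log M$ can be omitted.*

*(b) Suppose also that $d=1$ or $n\rho M\ge C_0$. If $C_0K\le k\le N$, then the infimum $K$ is attained at some $(q,s)$, and Algorithm 1 with order $q$ and span $\lfloor s\rfloor$ has risk at most $\alpha$.*

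Let $k^*$ be the least $k$ for which some test has risk at most $\alpha$. Under all the assumptions of the theorem,

$$
k^*\asymp K\qquad\text{whenever }K\le N/\log M .
$$

The lower bound allows unlimited computation, and its proof treats the configuration around which the vertices drift as known.

On the other side of the weak regime, one anomaly is enough.

**Proposition 2.** *For suitable constants $\delta_0,\varepsilon_0,C_0$, suppose that $\delta\le\delta_0$, $n\ge C_0$, $C_0\le M\le T$ and $\Lambda\ge C_0\log N$. Then a polynomial-time test of $H_0$ against $H_A(1)$ has risk at most $\alpha$.*

### 4.1 Detectability Analysis

When $q\beta>1$, the function $B$ increases in $s$ and $V$ decreases. They cross at $s=Mh_q$, where

$$
h_q=(N\Lambda^q)^{-1/(q(2\beta+1)-1)} .
$$

Consequently, within a factor of two,

$$
K\asymp N\inf_q\ \max\{h_q,1/M\}^{q\beta-1}. \tag{1}
$$

At the minimizing order, $\max\{Mh_q,1\}$ is a rate-optimal time span.

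**Corollary 3.** *Under the assumptions of Theorem 1(b) on the model, let $\Lambda\asymp N^{-b}$, $M\ge N^{1/3}$ and $\log T=O(\log n)$. Define*

$$
\chi(b)=\max_{q\text{ even},\ q\beta>1}\ \frac{(1-bq)(q\beta-1)}{q(2\beta+1)-1}.
$$

*If $\chi(b)>0$, then $k^*\asymp N^{1-\chi(b)}$. The function $\chi$ is piecewise linear with infinitely many pieces, and $\chi(b)\to\beta/(2\beta+1)$ as $b\downarrow0$.*

For $\beta=1$, the order $q+2$ replaces $q$ as $b$ falls below $2/(3q^2+4q-1)$. Every even order is therefore optimal on some interval.

| Range of $b$ | Optimal order | $\chi(b)$ |
|---|---|---|
| $[2/19,\ 1/2)$ | 2 | $(1-2b)/5$ |
| $[2/63,\ 2/19]$ | 4 | $3(1-4b)/11$ |
| $[2/131,\ 2/63]$ | 6 | $5(1-6b)/17$ |
| $b\downarrow0$ | tends to $\infty$ | tends to $1/3$ |

**Example 4.** Take graphs of bounded average degree, with $n\rho\asymp1$, $\beta=1$, $\tau=n^{-1/2}$ and $T\asymp M$. By Proposition 2, one jump of size $\delta=Cn^{-1/6}(\log n)^{1/3}$ is detectable. Now let $\delta=n^{-1/6-b/3}$ with $0<b<1/2$. Then $M=n^{(1-b)/3}$, $\Lambda\asymp n^{-b}$ and $h_q\gtrsim1/M$, so (1) gives $k^*\asymp n^{1-\chi(b)}$. Shrinking the jump by an arbitrarily small power of $n$ thus raises the required number of anomalies from one to more than $n^{2/3}$.

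**Remark 2.** For $\beta=1$ and small $b$, the guarantee for the quadratic statistic is about $N^{4/5}$ anomalies, whereas $k^*$ is about $N^{2/3}$. For $\beta=1/2$, the first useful order is $q=4$. In that case no test can detect fewer than $c\,N/\log M$ anomalies once $b\ge1/4$.

## 5 Discussion

### 5.1 Limitations and Extensions

The results concern the presence of anomalies, not their identities. We do not determine the rate when $\Lambda$ lies between $N^{-o(1)}$ and $C\log N$. The constants deteriorate as $b\downarrow0$, and the threshold in Algorithm 1 is conservative. We report no experiments. It would be useful to learn $\tau$ from past graphs, as a control chart does, and to allow dependence between successive graphs.

### 5.2 Conclusion

Under the assumptions of Theorem 1, the detection of weak vertex anomalies is governed by one trade-off between drift and noise. It is resolved by choosing both a time span and a moment order, and no other procedure improves the resulting rate.

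## Appendix A: Proof

Constants $c,C$ depend only on the fixed parameters and on $q$, which will be bounded in terms of $b$. All $o(1)$ terms are uniform as $n\to\infty$.

### Reference embedding results

We use two published results.

**Regularization** (Le et al., 2017, Theorem 2.1). Let $\mathbf Z$ be a graph on $m$ vertices with independent edges, and let $D_1=m\max_{v,w}\mathbb EZ_{vw}$. With probability at least $1-1/m$, the following holds. If the edges at any set of at most $10m/D_1$ vertices are deleted, and the resulting graph $\mathbf Z'$ has maximum degree $D_2$, then $\|\mathbf Z'-\mathbb E\mathbf Z\|\le C(\sqrt{D_1}+\sqrt{D_2})$.

**Procrustes bound** (Tu et al., 2016, Lemma 5.4). For $m\times d$ matrices $\widehat{\mathbf X}$ and $\mathbf X$, where $\mathbf X$ has smallest singular value $\sigma_d>0$,

$$
\min_{\mathbf W\text{ orthogonal}}\|\widehat{\mathbf X}-\mathbf X\mathbf W\|_F^2\le\frac{\|\widehat{\mathbf X}\widehat{\mathbf X}^\top-\mathbf X\mathbf X^\top\|_F^2}{2(\sqrt2-1)\sigma_d^2}.
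$$

Definition 2 also gives a fact that we use repeatedly. In at most $M$ steps, a vertex jumps at most once and moves at most $4\delta$.

Put $\Gamma_a^{(t)}=g^{-1}\sum_{v\in G_a}U_v^{(t)}X_v^{(t)\top}$. Given $\eta>0$, call $t$ *good* if some matrix $\Gamma$ with all singular values in $[\gamma,1]$ satisfies $\|\Gamma_a^{(t)}-\Gamma\|\le\eta$ for every $a$.

**Lemma 5.** *Fix $q\ge1$ and $\eta>0$. Let $D$ be large enough and $\delta$ small enough, and suppose that $d=1$ or $n\rho M\ge4D$. Then each grid time is good with probability $1-o(1)$.*

*Proof.* Each $G_a$ is a uniform random $g$-subset of $[n]$. By Chebyshev's inequality, the group averages of $X_v^{(t)}$ and $X_v^{(t)}X_v^{(t)\top}$ are within $o(1)$ of the averages over $[n]$, with probability $1-o(1)$.

If $d=1$, take $\Gamma=n^{-1}\sum_vX_v^{(t)}$. The positions share a sign and lie in $[-1,1]$, so $\gamma\le|\Gamma|\le1$.

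Let $d\ge2$, and condition on groups with the property above. Write $m=|R|\ge n/4$, and let $\mathbf X$ hold the positions of $R$ at time $t$. Then $\mathbb EZ_{vw}\le D/m$. For $v\ne w$,

$$
\big|(m/D)\,\mathbb EZ_{vw}-\langle X_v^{(t)},X_w^{(t)}\rangle\big|\le8\delta+D/m .
$$

Each vertex has degree above $2D$ with probability at most $1/D$. The number of such vertices has variance $O(mD)$ by the Efron–Stein inequality. It is therefore at most $10m/D$ with probability $1-o(1)$. The regularization theorem now gives

$$
\|(m/D)\mathbf Z'-\mathbf X\mathbf X^\top\|\le m\eta_1,\qquad \eta_1=CD^{-1/2}+8\delta+o(1).
$$

By Weyl's inequality, the embedding $\widehat{\mathbf X}$ satisfies $\|\widehat{\mathbf X}\widehat{\mathbf X}^\top-\mathbf X\mathbf X^\top\|_F\le2\sqrt{2d}\,m\eta_1$. Also $\sigma_d^2\ge\gamma m/2$. Apply the Procrustes bound and note that projection onto the unit ball cannot increase the error. For some orthogonal $\mathbf W$,

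$$
\sum_{v\in R}\|U_v^{(t)}-\mathbf W^\top X_v^{(t)}\|^2\le Cm\eta_1^2 .
$$

By Cauchy–Schwarz, $\|\Gamma_a^{(t)}-\mathbf W^\top\mathbf\Sigma^{(t)}\|\le C\eta_1+o(1)$. Take $\Gamma=\mathbf W^\top\mathbf\Sigma^{(t)}$. ∎

### Proof of Theorem 1(b)

**Step 1: the order and the span.** For $s\ge M$ we have $B\ge N$. For $s\le M$ we have $V\ge N^{1/2+bq/2}$. Since $K\le N/C_0$, the infimum is attained with $q<1/b$ and $(s/M)^{q\beta-1}\le1/C_0$.

Replacing $s$ by $\lfloor s\rfloor$ increases $B+V$ by at most a constant factor. We may therefore assume that $s$ is an integer, that $B+V\le CK$, and that $h=s/M$ is as small as we wish. In particular, $2s\le M$ and $\lambda s\le1$.

**Step 2: variance and level.** Consider one run. Let $\mathcal F$ be generated by the vertex sets, the edges inside $R$ and the thinning. Given $\mathcal F$, the vectors $Y_{i,a}^{(t)}$ are independent across $(i,a)$. Their conditional means $\mu_{i,a}^{(t)}$ have norm at most $8$, and

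$$
\mathbb E\big[\|Y_{i,a}^{(t)}-\mu_{i,a}^{(t)}\|^2\mid\mathcal F\big]\le\frac2{\delta^2\rho gs}\le\frac{8q}{\lambda s}.
$$

By Cauchy–Schwarz and independence, $\mathbb E[(S_i^{(t)})^2\mid\mathcal F]\le((64+8q)/(\lambda s))^q$. Two terms of $S$ are independent unless they have the same vertex and equal or adjacent grid times. Under both hypotheses, then,

$$
\operatorname{Var}(S\mid\mathcal F)\le3(64+8q)^qV^2. \tag{2}
$$

Under $H_0$, each vertex moves at most $\tau(2s)^\beta\le2\delta h^\beta$ within a window. Hence $\|\mu_{i,a}^{(t)}\|\le4h^\beta$ and $\mathbb E[S\mid\mathcal F]\le4^qB$. By Chebyshev's inequality, each run rejects with probability at most $\alpha/4$.

**Step 3: the mean under the alternative.** Let $k'=|\mathcal C|\ge k$. Let $\mathcal C_t$ be the set of vertices with an anomaly at a time $\sigma$ such that $|\sigma-t|<s$, and write $k_t=|\mathcal C_t|$. Then $k_t\le\varepsilon_0n$, and the sum of $k_t$ over the grid is at most $2k'$.

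For $i\in\mathcal C_t$, let $\Delta_i$ be its jump and put $\kappa_i=1-|\sigma-t|/s$. This is the fraction of $u\in[s]$ for which the jump lies between $t+1-u$ and $t+u$. For other $i$, set $\kappa_i=0$ and $\Delta_i=0$.

Any displacement within the window equals the intervening jump, if there is one, plus a vector of norm at most $4\delta h^\beta$. Writing $+$ and $-$ for the times $t+u$ and $t+1-u$, we have

$$
\langle X_i^+,X_v^+\rangle-\langle X_i^-,X_v^-\rangle=\langle X_i^+-X_i^-,X_v^+\rangle+\langle X_i^-,X_v^+-X_v^-\rangle .
$$

The last term has absolute value at most $4\delta h^\beta+2\delta\mathbf 1\{v\in\mathcal C_t\}$. In the preceding term, replacing $X_i^+-X_i^-$ by the intervening jump costs $4\delta h^\beta$. Then replacing $X_v^+$ by $X_v^{(t)}$ costs at most $4\delta h^\beta+2\delta\mathbf 1\{v\in\mathcal C_t\}$, since $2\delta\le1$. Averaging over $u$ and $v$ gives

$$
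\big\|\mu_{i,a}^{(t)}-\kappa_i\Gamma_a^{(t)}\Delta_i/\delta\big\|\le12h^\beta+4k_t/g. \tag{3}
$$

Take $h$ and $\varepsilon_0$ small enough that the right side is at most $\eta$. There are three cases.

- If $i\notin\mathcal C_t$, then, because $q\ge2$,
$$|\mathbb E[S_i^{(t)}\mid\mathcal F]|\le(12h^\beta+4k_t/g)^q\le(24h^\beta)^q+C\varepsilon_0k_t/n.$$
- If $i\in\mathcal C_t$ and $t$ is good, every $\mu_{i,a}^{(t)}$ is within $3\eta$ of the same vector $\kappa_i\Gamma\Delta_i/\delta$. That vector has norm in $[\kappa_i\gamma,2]$, so $\mathbb E[S_i^{(t)}\mid\mathcal F]\ge(\kappa_i\gamma)^q-C\eta$.
- If $i\in\mathcal C_t$ and $t$ is not good, then $|\mathbb E[S_i^{(t)}\mid\mathcal F]|\le8^q$.

Every anomaly has $\kappa_i\ge1/2$ at its nearest grid time. In one of the two runs, at least $k'/2$ anomalies belong to vertices of $\mathcal I$. In that run,

$$
\mathbb E[S\mid\mathcal F]\ge\tfrac12(\gamma/2)^qk'-C(\eta+\varepsilon_0)k'-C\sum_{t\text{ not good}}k_t-24^qB .
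$$

Choose $\eta$ and $\varepsilon_0$ small, and then $D$ and $\delta_0$ as in Lemma 5. By that lemma and Markov's inequality, the sum over times that are not good is $o(k')$ in both runs, with probability $1-o(1)$. On this event the conditional mean is at least $ck'-24^qB$.

Finally, $k'\ge C_0K\ge cC_0(B+V)$. By (2) and Chebyshev's inequality, the type II error is at most $\alpha/2$ when $C_0$ is large. ∎

### Proof of Proposition 2

Compute the vectors $Y_{i,1}^{(t)}$ in both runs with a single group and $s=\lfloor h_0M\rfloor$, where $h_0$ is a small constant. Reject if one of them has norm above $\gamma/4$. Lemma 5 applies because $n\rho M\ge\Lambda$.

Given $\mathcal F$, each coordinate of $Y-\mu$ is a sum of independent centered terms of size at most $C/(\lambda s)$, with total variance at most $C/(\lambda s)$. Bernstein's inequality and a union bound show that all errors are below $\gamma/10$, with probability at least $1-CNe^{-c\Lambda}$.

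Under $H_0$, all means have norm at most $4h_0^\beta\le\gamma/10$. Under $H_A(1)$, fix one anomaly. Its nearest grid time is good with probability $1-o(1)$. For small $\eta,h_0,\varepsilon_0$, inequality (3) then gives a mean of norm at least $0.4\gamma$. ∎

### Moment matching in a graph

Fix vectors $x_i$ with

$$
\|x_i\|\le3/4,\qquad \langle x_i,x_j\rangle\ge1/4,\qquad n^{-1}\sum_ix_ix_i^\top\succeq2\gamma\mathbf I .
$$

For example, cycle through the vectors $0.6e_1\pm0.3e_l$, $2\le l\le d$, or take $x_i=0.6$ when $d=1$.

Let $L$ be the power of two in $[4^{1/\beta}M,\ 2\cdot4^{1/\beta}M)$. Put $\ell=\lfloor(T-L)/(2L)\rfloor$, so that $n\ell\asymp N$. The *epochs* are the time intervals $[(2l-1)L,2lL]$, $l\in[\ell]$, each identified with $\{0,\dots,L\}$. A *path* is a function $f:\{0,\dots,L\}\to[-2,2]$ that vanishes at both ends. Thus $\|f\|^2\le4L$.

Given a finitely supported law $\pi$ on paths, draw $f_{i,E}\sim\pi$ independently for each vertex $i$ and epoch $E$. Set

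$$
X_i^{(t)}=x_i+\delta f_{i,E}(t)e_1\quad\text{for }t\in E,
$$

and $X_i^{(t)}=x_i$ at all other times. For small $\delta_0$, Definition 1 holds and $\rho/5\le P_{ij}^{(t)}\le2\rho/3$. Let $\mathbb P_\pi$ be the resulting law of the graphs.

For a signed measure $\nu$ on paths, write $\|\nu\|_1$ for its total variation and $m_r(\nu)=\int f^{\otimes r}\,\nu(df)$ for its moment tensors.

**Lemma 6.** *For any two such laws $\pi_0$ and $\pi_1$,*

$$
\operatorname{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})^2\le2n\ell\,e^{120\lambda L}\sum_{r\ge1}\frac{(30\lambda)^r}{r!}\,\|m_r(\pi_1-\pi_0)\|^2 .
$$

*Proof.* Put $\nu=\pi_1-\pi_0$ and $\pi_u=\pi_0+u\nu$. Let $\mathbb E_u$ denote expectation over the paths and the graphs under $\pi_u$.

Replacing $f_{i,E}$ by $f$ multiplies the conditional likelihood of the graphs by

$$
\prod_{t\in E}\prod_{j\ne i}\big[1+\xi_{ijt}\,(f(t)-f_{i,E}(t))\big],\qquad
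\xi_{ijt}=\frac{\rho\delta\langle e_1,X_j^{(t)}\rangle\,(A_{ij}^{(t)}-P_{ij}^{(t)})}{P_{ij}^{(t)}(1-P_{ij}^{(t)})}.
$$

Let $R_{i,E}$ be the integral of this product against $\nu(df)$. For any test $\psi\in[0,1]$, differentiating the product prior gives

$$
\frac d{du}\mathbb E_u\psi=\mathbb E_u\Big[\psi\sum_{i,E}R_{i,E}\Big].
$$

It therefore suffices to bound the second moment of $\sum R_{i,E}$, uniformly in $u$.

Condition on all paths. Each $\xi_{ijt}$ is centered and has variance at most $15\lambda/n$. Expand $R_{i,E}$ into products of centered edge variables. The constant term vanishes because $\nu$ has total mass zero. Products over distinct sets of edge–time pairs are orthogonal.

A nonempty set of edge–time pairs occurs in at most two of the $R_{i,E}$: its times determine $E$, and $i$ must be an endpoint of each of its edges. Hence

$$
\mathbb E\Big(\sum R_{i,E}\Big)^2\le2\sum\mathbb ER_{i,E}^2 .
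$$

A set of $r$ pairs has $r!$ orderings, and each pair has at most $n$ choices of $j$. So

$$
\mathbb ER_{i,E}^2\le\sum_{r\ge1}\frac{(15\lambda)^r}{r!}\Big\|\int(f-f_{i,E})^{\otimes r}\nu(df)\Big\|^2 .
$$

By the binomial expansion and Cauchy–Schwarz, the squared norm is at most

$$
2^r\sum_{l=1}^r\binom rl\|m_l(\nu)\|^2(4L)^{r-l}.
$$

Summing over $r\ge l$ proves the lemma. ∎

### Imitating a jump by drift

Let $\mathcal H$ be the set of paths with

$$
|f(t)-f(t')|\le2L^{-\beta}|t-t'|^\beta\quad\text{for all }t,t'.
$$

This set is convex and symmetric. Define the jump paths

$$
\theta_\sigma(t)=2\big(\mathbf 1\{t>\sigma\}-t/L\big),\qquad0\le\sigma<L .
$$

Each has a jump of size $2-2/L\in[1,2]$, and obeys the bound defining $\mathcal H$ on either side of the jump. Let $\pi_*$ be the law of $\pm\theta_\sigma$, with uniform sign and uniform $\sigma$. Its odd moments vanish.

For a dyadic interval $I\subseteq[0,L]$ of length $2^j\ge2$, let $\phi_I$ be the tent function of height one on $I$. These tents form the Faber–Schauder basis of the functions vanishing at $0$ and $L$. The coefficient of $\phi_I$ is the value at the midpoint of $I$ minus the average of the values at its endpoints.

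For $\theta_\sigma$, this coefficient is $\pm1$ if $[\sigma,\sigma+1]\subseteq I$, and zero otherwise. Thus $\theta_\sigma$ is a signed sum of nested tents, one at each level $j\in[\log_2L]$.

Let $q$ be even. Expanding $\theta_\sigma^{\otimes q}$ by levels $\mathbf j=(j_1,\dots,j_q)$ and averaging over $\sigma$ gives

$$
m_q(\pi_*)=\sum_{\mathbf j}\operatorname{Sym}\mathcal T_{\mathbf j},\qquad
\mathcal T_{\mathbf j}=\frac{2^{j_*}}L\sum_{|I|=2^{j_*}}c_I\bigotimes_{a=1}^q\phi_{I(j_a)},\qquad|c_I|\le1. \tag{4}
$$

Here $j_*=\min_aj_a$, the interval $I(j)$ is the dyadic interval of length $2^j$ containing $I$, and $\operatorname{Sym}$ averages over permutations of the factors.

To each $\mathbf j$, attach a *span* $s=2^{\bar j}$ and a *spread* $z=\bar j-j_*\ge0$, where $\bar j$ is the mean of the $j_a$. The next lemma bounds both the size of a term and the cost of reproducing it with drifting paths.

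**Lemma 7.** *Let $2\le q\le Q$. Then*

$$
\|\mathcal T_{\mathbf j}\|^2\le2^{-z}(s/L)\,s^q .
$$

*Moreover, there is a finitely supported signed measure $\nu_{\mathbf j}$ on $\mathcal H$ such that $m_q(\nu_{\mathbf j})=\operatorname{Sym}\mathcal T_{\mathbf j}$, all its other moments of orders $0,\dots,Q$ vanish, and*

$$
\|\nu_{\mathbf j}\|_1\le C_Q\,2^{-z}(s/L)^{1-q\beta}.
$$

*Proof.* The $L/2^{j_*}$ summands of $\mathcal T_{\mathbf j}$ are orthogonal, because their finest factors have disjoint supports. Each has squared norm at most $\prod_a2^{j_a}=s^q$. Since $2^{j_*}=2^{-z}s$, the first claim follows.

For the second claim, assume without loss of generality that $j_1=j_*$. Take independent uniform signs $\zeta_{a,I'}$, for $a\ge2$ and $|I'|=2^{j_a}$, and put

$$
w_a=\sum_{|I'|=2^{j_a}}\zeta_{a,I'}\phi_{I'}\quad(a\ge2),\qquad
w_1=\sum_{|I|=2^{j_*}}c_I\Big(\prod_{a\ge2}\zeta_{a,I(j_a)}\Big)\phi_I .
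$$

In $\mathbb E\bigotimes_aw_a$, a term survives only if $I'=I(j_a)$ in every factor $a\ge2$. So this expectation equals the sum over $I$ in (4).

Each $w_a$ is bounded by one and has Lipschitz constant at most $2^{1-j_a}$. Hence $v_a=(2^{j_a}/L)^\beta w_a$ belongs to $\mathcal H$, and

$$
\mathcal T_{\mathbf j}=2^{-z}(s/L)^{1-q\beta}\ \mathbb E\bigotimes_av_a .
$$

Take further independent uniform signs $\epsilon_1,\dots,\epsilon_q$, and put $v=q^{-1}\sum_a\epsilon_av_a\in\mathcal H$. Polarization gives

$$
\operatorname{Sym}\bigotimes_av_a=\frac{q^q}{q!}\,\mathbb E_\epsilon\big[\epsilon_1\cdots\epsilon_q\,v^{\otimes q}\big].
$$

Since Vandermonde matrices are invertible, there are real numbers $\omega_0,\dots,\omega_Q$ with $\sum_l\omega_l(l/Q)^r=\mathbf 1\{r=q\}$ for $0\le r\le Q$. Writing $[f]$ for the point mass at $f$, the required measure is

$$
\nu_{\mathbf j}=2^{-z}(s/L)^{1-q\beta}\,\frac{q^q}{q!}\ \mathbb E\Big[\epsilon_1\cdots\epsilon_q\sum_{l=0}^Q\omega_l\,[\,lv/Q\,]\Big].\qquad∎
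$$

### Proof of Theorem 1(a)

Put

$$
Q=\lceil1/b\rceil,\qquad k_0=c_0\min\{K,N/\log M\},\qquad p=\frac{2k_0}{n\ell}.
$$

The bounds on $B$ and $V$ in Step 1 above give $K\ge\sqrt N$. Also $N/\log M\ge\sqrt n$, so $k_0\to\infty$.

**Step 1: each term is cheap to reproduce or too small to see.** Since $L\asymp M$ and $n\ell\asymp N$, Lemma 7 gives, for even $q\le Q$,

$$
p\,\|\nu_{\mathbf j}\|_1\le C\,2^{-z}\frac{k_0}{B(q,s)},\qquad
\sqrt{n\ell}\;p\,\lambda^{q/2}\|\mathcal T_{\mathbf j}\|\le C\,2^{-z/2}\frac{k_0}{V(q,s)}. \tag{5}
$$

Call $\mathbf j$ *matched* if $q\beta\le1$ or $B(q,s)\ge K/2$. By the definition of $K$, every unmatched $\mathbf j$ has $V(q,s)\ge K/2$.

At most $(qz+1)^q$ tuples have a given span and spread. For a fixed span, the spreads lie in a translate of the integers. Therefore the sum of $2^{-z/2}$ over tuples with a fixed span is bounded by a constant. The spans lie in the geometric sequence $(2^{l/q})_l$.

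If $q\beta>1$, both $B$ and $V$ are nonzero powers of $s$, up to factors not involving $s$. The sum of $1/B$ over matched spans and the sum of $1/V$ over unmatched spans are thus geometric series, each at most $C/K$.

If $q\beta\le1$, there are $O(\log M)$ spans, each with $B\ge cN$. This case does not occur for $\beta>1/2$, and it is the only place where $\log M$ is needed.

Let $\nu$ be the sum of $\nu_{\mathbf j}$ over all matched tuples of all even orders $q\le Q$. Summing (5) yields

$$
p\,\|\nu\|_1\le Cc_0,\qquad
\sqrt{n\ell}\;p\,\lambda^{q/2}\sum_{\mathbf j\text{ unmatched}}\|\mathcal T_{\mathbf j}\|\le Cc_0. \tag{6}
$$

**Step 2: the priors.** Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and define

$$
\pi_0=p\nu^++\big(1-p\|\nu^+\|_1\big)[0],\qquad
\pi_1=p\pi_*+p\nu^-+\big(1-p-p\|\nu^-\|_1\big)[0].
$$

For small $c_0$, these are probability measures by (6), and $p\le\varepsilon_0/2$.

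All paths vanish at the ends of their epochs. Consequently, between any two times $t<t'$ not separated by one of its jumps, a vertex moves at most

$$
4\delta L^{-\beta}(t'-t)^\beta\le\tau(t'-t)^\beta .
$$

Every draw from $\pi_0$ therefore satisfies $H_0$.

Under $\pi_1$, each vertex has a jump in each epoch independently with probability $p$. The jumps have the required sizes and times, and different epochs are at least $L>M$ steps apart. By Chebyshev's inequality, there are at least $k_0$ jumps with probability $1-o(1)$. By Hoeffding's inequality and $\ell\le e^{\sqrt n}$, no epoch has more than $\varepsilon_0n$ jumps, with probability $1-o(1)$. Thus $H_A(k)$ holds with probability $1-o(1)$ for every $k\le k_0$.

**Step 3: the distance between the mixtures.** For $r\ge1$,

$$
m_r(\pi_1-\pi_0)=p\big(m_r(\pi_*)-m_r(\nu)\big).
$$

This vanishes for odd $r\le Q$. For even $r\le Q$, it equals $p\sum_{\text{unmatched}}\operatorname{Sym}\mathcal T_{\mathbf j}$, by (4) and Lemma 7. For $r>Q$, its norm is at most $2(4L)^{r/2}$.

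Since $\lambda L\le C\Lambda\le C$, Lemma 6 and (6) give

$$
\operatorname{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})^2\le Cc_0^2+CN\Lambda^{Q+1}\le Cc_0^2+CN^{-b}.
$$

Every test has risk at least $1-\operatorname{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})-o(1)$. This exceeds $1-\alpha$ when $c_0$ is small and $n$ is large. ∎

### Proof of Corollary 3

For every admissible $q$, we have $q(2\beta+1)-1>3$. Since $\Lambda\le1$, it follows that $h_q\ge N^{-1/3}\ge1/M$. Equation (1) gives $K\asymp N^{1-\chi(b)}$, which is at most $N/\log M$ for large $n$. Apply Theorem 1 with $b/2$ in place of $b$.

On any interval bounded away from zero, $\chi$ is the maximum of finitely many affine functions. Their values at $b=0$ increase with $q$ to $\beta/(2\beta+1)$ and never reach it. Hence $\chi(b)$ tends to this limit as $b\downarrow0$, and no finite set of orders attains the maximum for all small $b$. ∎
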